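# Persistence Spheres: a Near-Optimal Inverse Modulus in Hilbert Space without Compact Support

Claude

*Autonomous unpublished manuscript*

**Abstract.** We strengthen Pegoraro's inverse-continuity theorem for persistence spheres. That theorem deduces convergence in the partial transport distance $\mathrm{POT}_1$ from uniform convergence of the spheres, provided the limit is compactly supported off the diagonal. Its $L^2$ version also requires the whole sequence to be dominated by fixed measures. We prove a single inequality, with an absolute constant, that bounds $\mathrm{POT}_1(\mu,\nu)$ in terms of $\mu$ and the $L^2$ distance of the spheres, for all measures of finite total persistence. Persistence spheres therefore embed this entire space homeomorphically into $L^2(\mathbb S^2)$. At every target of bounded support, including those accumulating on the diagonal, the inequality is optimal up to the square root of a logarithm. This gives a formula for the best Hölder exponent at each such target. We also determine the inverse modulus up to constants on a two-parameter family of moment classes, where the diagonal, the interior and infinity each impose their own exponent.

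## 1 Introduction

Persistent homology summarizes a data set by a persistence diagram, a multiset of points above the diagonal of the plane. Averages and limits of diagrams are more general measures, which may have infinite mass near the diagonal and unbounded support. Their natural home is the space $\mathcal M^1$ of measures of finite total persistence, with the partial transport distance $\mathrm{POT}_1$ [12].

**Linear representations and lower bounds.** To use such measures in statistics, one maps them to a normed space and asks how much of $\mathrm{POT}_1$ survives. For diagrams of bounded cardinality, bi-Lipschitz answers are given in [10, 2]. Bagchi et al. [1] construct a linear map into $\ell^1$ whose lower bounds also cover measures of bounded mass and height. Bubenik [8] shows that landscapes are injective and 1-Lipschitz into $L^p$ for a suitable ground metric. For ordinary transport, Hölder comparisons with kernel and sliced distances appear in [20, 4, 9, 15, 21]. These are worst-case statements over classes of measures.

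**Persistence spheres.** Pegoraro [17] associates with $\mu$ a function $S(\mu)\in C(\mathbb S^2)$, linearly and in a $\mathrm{POT}_1$-Lipschitz way. For finite measures with finite first moment, he proves three inverse results.

- If $\mu$ has compact support in the open half-plane, then $\|S(\mu_n)-S(\mu)\|_\infty\to0$ implies $\mathrm{POT}_1(\mu_n,\mu)\to0$.
- If both measures lie in a fixed compact subset of the open half-plane, then a Hölder bound of exponent $2/5$ holds in the uniform norm.
- In the first statement, $L^2$ convergence suffices if all the measures belong to a dominated class $\mathcal M(\mathcal A,\mathcal B)$.

**Comparison with [17].** Write $\operatorname{Pers}(x,y)=(y-x)/2$ and $\langle p\rangle=(1+|p|^2)^{1/2}$. For $\mu\in\mathcal M^1$, $\lambda>0$ and $\varepsilon\ge0$, put $\tilde\mu=\langle\cdot\rangle^{-5}\mu$ and
$$
\rho_\lambda(p)=\max\{r\in[0,\operatorname{Pers}(p)]:\ r^2\tilde\mu(B(p,r))\le\lambda\},\tag{1}
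$$
$$
T_\mu(\lambda)=\int\rho_\lambda\,d\mu,\qquad
\Omega_\mu(\varepsilon)=\varepsilon+\inf_{\lambda>0}\Big(T_\mu(\lambda)+\frac{\varepsilon^2}{\lambda}\Big).\tag{2}
$$
We improve the results above in three ways.

1. **An inverse estimate for all measures.** We always have $\Omega_\mu(\varepsilon)\to0$ as $\varepsilon\to0$, and Theorem 1 states that
$$\mathrm{POT}_1(\mu,\nu)\le C\,\Omega_\mu\big(\|S(\mu)-S(\nu)\|_{L^2}\big)\qquad\text{for all }\mu,\nu\in\mathcal M^1 .$$
There is no hypothesis on support, mass or domination.
2. **Optimality target by target.** For each $\mu$ of bounded support, $\Omega_\mu$ is the true inverse modulus at $\mu$ up to a factor $O(\sqrt{\log(1/\varepsilon)})$ (Theorem 2).
3. **Sharp rates up to the diagonal and infinity.** Under a bound on $\int\operatorname{Pers}(p)^\alpha\langle p\rangle^{\gamma-\alpha}d\mu$, where $0\le\alpha<1<\gamma$, the optimal exponent is
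$$\min\Big\{\frac25,\ \frac{1-\alpha}{2-\alpha},\ \frac{\gamma-1}{\gamma+1}\Big\}.$$
Theorem 3 also gives the exact logarithmic corrections in case of ties.

**Sources of the method.** As in [17], the upper bound tests the measures against smoothed Kantorovich potentials. Multiscale expansions of potentials appear in [19, 1]. Scales that balance mass against diameter, as in (1), go back to Birman and Solomyak [3]. Harmonic inversion of the cosine transform is a classical route to stability for zonoids [7, 14]. We use an expansion into *nonnegative* pieces, so that nothing is required of $\nu$.

The lower bound uses convex separation to reduce the problem to an estimate for Sobolev functions near their zeros. The one-dimensional part of that estimate is inspired by work on $f\mapsto|f|$ in Besov spaces [6, 16], and by Peetre's embedding into functions of bounded $p$-variation [18, 5].

**Outline.** Sections 2 and 3 set up the transport distance and the transform. Section 4 proves the inverse estimate, Section 5 proves its optimality, and Section 6 treats moment classes. Section 7 records what remains open. Appendix A contains two Sobolev estimates.

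## 2 Persistence Measures and Partial Optimal Transport

Let $X=\{(x,y):x<y\}$, let $\Delta$ be the diagonal, and let $\pi_\Delta$ be the orthogonal projection onto $\Delta$. Put $\mathbf n=(-1,1)/\sqrt2$. We write $|\cdot|$ for the Euclidean norm and $B(p,r)$ for the open Euclidean disc. Constants $c,C>0$ may change from line to line and are absolute unless otherwise indicated. We write $A\asymp B$ for $cB\le A\le CB$.

On $X\cup\Delta$ set $h(p)=\operatorname{dist}(p,\Delta)=\sqrt2\operatorname{Pers}(p)\le|p|$. Since $h$ and $\langle\cdot\rangle$ are 1-Lipschitz, for $p\in X$ we have
$$
|q-p|\le\operatorname{Pers}(p)\ \Longrightarrow\ q\in X,\quad\operatorname{Pers}(q)\asymp\operatorname{Pers}(p),\quad\langle q\rangle\asymp\langle p\rangle.\tag{3}
$$

**Definition 1.** The space $\mathcal M^1$ consists of the positive Radon measures $\mu$ on $X$ with $\operatorname{Pers}(\mu):=\int\operatorname{Pers}\,d\mu<\infty$. For $\mu,\nu\in\mathcal M^1$,
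$$
\mathrm{POT}_1(\mu,\nu)=\inf_\Gamma\Big\{\int\|p-q\|_\infty\,d\Gamma+\operatorname{Pers}(\mu-\Gamma_1)+\operatorname{Pers}(\nu-\Gamma_2)\Big\},
$$
where $\Gamma$ ranges over positive measures on $X\times X$ with marginals $\Gamma_1\le\mu$ and $\Gamma_2\le\nu$.

By [12], this is a metric, and $\mathrm{POT}_1(\mu_n,\mu)\to0$ if and only if $\mu_n\to\mu$ vaguely on $X$ and $\operatorname{Pers}(\mu_n)\to\operatorname{Pers}(\mu)$.

Let $\mathcal L$ be the set of Euclidean 1-Lipschitz functions on $X\cup\Delta$ that vanish on $\Delta$, and set
$$D(\mu,\nu)=\sup_{f\in\mathcal L}\int f\,d(\mu-\nu).$$
We need Kantorovich–Rubinstein duality only up to constants.

**Lemma 1 (Duality).** *On $\mathcal M^1$ we have $D/\sqrt2\le\mathrm{POT}_1\le2D$.*

*Proof.* Each $f\in\mathcal L$ satisfies $|f(p)-f(q)|\le\sqrt2\|p-q\|_\infty$ and $|f|\le\sqrt2\operatorname{Pers}$. Integration against a plan gives the first inequality.

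For compactly supported measures, [17, §3.2] bounds $\mathrm{POT}_1(\mu,\nu)$ by the ordinary transport distance between $\mu+(\pi_\Delta)_\#\nu$ and $\nu+(\pi_\Delta)_\#\mu$. By classical duality, that distance is the supremum of $\int(g-g\circ\pi_\Delta)\,d(\mu-\nu)$ over functions $g$ that are 1-Lipschitz for $\|\cdot\|_\infty$. Since $(g-g\circ\pi_\Delta)/2\in\mathcal L$, it is at most $2D(\mu,\nu)$.

In general, restrict both measures to a compact exhaustion of $X$. A plan for the restrictions is a plan for $\mu,\nu$, with extra cost equal to the discarded persistence. The value of $D$ changes by at most $\sqrt2$ times that amount, which tends to zero. ∎

## 3 Persistence Spheres via the Cosine Transform

Write $t_+=\max\{t,0\}$, and let $\|\cdot\|_2$ denote the norm of $L^2(\mathbb S^2)$ for surface measure.

**Definition 2 (Persistence Sphere [17]).** For $v=(v_0,v_1,v_2)\in\mathbb S^2$,
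$$
S(\mu)(v)=\int\phi_v\,d\mu,\qquad\phi_v(p)=\big(v\cdot(1,p)\big)_+-\big(v\cdot(1,\pi_\Delta p)\big)_+ .
$$

Since $|\phi_v|\le h$, this defines a continuous function for every $\mu\in\mathcal M^1$. We extend $S$ linearly to differences of such measures. As $\phi_v/2\in\mathcal L$, the stability bounds of [17] persist:
$$
\|S(\mu)\|_\infty\le\sqrt2\operatorname{Pers}(\mu),\qquad\|S(\mu)-S(\nu)\|_\infty\le2\sqrt2\,\mathrm{POT}_1(\mu,\nu).\tag{4}
$$
The identity $t_+-(-t)_+=t$ gives $S(\mu)(v)-S(\mu)(-v)=(v_2-v_1)\operatorname{Pers}(\mu)$. Hence
$$
\operatorname{Pers}(\mu)=\frac3{4\pi}\int_{\mathbb S^2}(v_2-v_1)\,S(\mu)(v)\,dv.\tag{5}
$$
For real $g\in L^2(\mathbb S^2)$ let $Ag(p)=\int(v\cdot(1,p))_+\,g(v)\,dv$. By Fubini's theorem,
$$
\int_{\mathbb S^2}g\,S(\mu)=\int_X(Ag-Ag\circ\pi_\Delta)\,d\mu.\tag{6}
$$

Let $\Pi_n$ be the projection onto spherical harmonics of degree $n$, and let $\|g\|_{H^s}^2=\sum_n(1+n)^{2s}\|\Pi_ng\|_2^2$. This norm is equivalent to the usual Sobolev norm defined through charts. For $f\in C_c^\infty(\mathbb R^2)$, define a smooth even function on $\mathbb S^2$ by
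$$f^\sharp(\zeta)=|\zeta_0|\,f(\zeta_1/\zeta_0,\zeta_2/\zeta_0),$$
with value $0$ where $\zeta_0=0$.

**Lemma 2 (Test Functions).**

*(a) For $f\in C_c^\infty(X)$ there is $g\in L^2(\mathbb S^2)$ with $\|g\|_2\le C\|f^\sharp\|_{H^{5/2}}$ such that $\int f\,d\mu=\int g\,S(\mu)$ for all $\mu\in\mathcal M^1$.*

*(b) For $g\in L^2(\mathbb S^2)$ and $R\ge1$, the function $Ag$ agrees on $B(0,2R)$ with a real function $F$ satisfying $\|F\|_{H^{5/2}(\mathbb R^2)}\le C_R\|g\|_2$.*

*Proof.* Let $\mathcal Cg(\zeta)=\int|v\cdot\zeta|\,g(v)\,dv$ be the cosine transform. By the Funk–Hecke formula [14, §3.4], it annihilates odd harmonics and multiplies those of even degree $n$ by
$$
4\pi\int_0^1tP_n(t)\,dt=-\frac{4\pi P_n(0)}{(n-1)(n+2)},
$$
where $P_n$ is the Legendre polynomial. For even $n$ we have $|P_n(0)|\asymp(1+n)^{-1/2}$. Thus $\mathcal C$ is an isomorphism from the even part of $L^2$ onto the even part of $H^{5/2}$. Moreover,
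$$
2Ag(p)=\langle p\rangle\,\mathcal Cg\big((1,p)/\langle p\rangle\big)+(1,p)\cdot\int v\,g(v)\,dv .
$$
Multiplying by a smooth cutoff proves (b). For (a), take the even $g$ with $\mathcal Cg=2f^\sharp$. Then $Ag=f$, which vanishes on $\Delta$, and (6) applies. ∎

## 4 Inverse Continuity in Hilbert Space

We first record the properties of the scale (1). We then expand a Lipschitz test function into nonnegative bumps and keep those that are wider than this scale.

### 4.1 The Local Scale

The maximum in (1) exists because $r\mapsto r^2\tilde\mu(B(p,r))$ is nondecreasing and left-continuous. We abbreviate $\rho=\rho_\lambda$.

**Lemma 3 (Local Scale).** *Let $\mu\in\mathcal M^1$.*

*(a) The function $\rho$ is positive and 1-Lipschitz on $X$, and $\mu(B(p,\rho(p)))\le C\lambda\langle p\rangle^5\rho(p)^{-2}$.*

*(b) The function $T_\mu$ is nondecreasing, is at most $\operatorname{Pers}(\mu)$, and tends to $0$ as $\lambda\to0$. Consequently $\Omega_\mu(\varepsilon)\to0=\Omega_\mu(0)$ as $\varepsilon\to0$.*

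*(c) If $\rho(p)<\ell$ and $\operatorname{Pers}(p)>5\ell$, then $\int_{B(p,3\ell)}\rho^2\,d\tilde\mu\ge\lambda/4$.*

*Proof.* (a) Positivity follows from local finiteness of $\mu$. If $r=\rho(p)-|p-q|>0$, then $r\le\operatorname{Pers}(q)$ and $B(q,r)\subset B(p,\rho(p))$, so $\rho(q)\ge r$. The mass bound follows from (1) and (3).

(b) We have $\rho_\lambda\le\operatorname{Pers}$, and $\rho_\lambda$ is nondecreasing in $\lambda$. For $p\in\operatorname{supp}\mu$, every disc around $p$ has positive mass, so $\rho_\lambda(p)\to0$. Dominated convergence gives $T_\mu(\lambda)\to0$. Now take $\lambda=\varepsilon$ in (2).

(c) Start at $p_0=p$. If $\overline B(p_k,\rho(p_k))$ contains a point where $\rho<\rho(p_k)/2$, call it $p_{k+1}$ and continue. All these points lie in $B(p,2\ell)$, on which $\rho$ is bounded below by (a). The process therefore stops at some $q\in B(p,2\ell)$. With $r=\rho(q)<\ell$, we have $\rho\ge r/2$ on $\overline B(q,r)\subset B(p,3\ell)$.

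Since $r<\operatorname{Pers}(q)$, maximality gives $s^2\tilde\mu(B(q,s))>\lambda$ for $s$ slightly larger than $r$. Thus $r^2\tilde\mu(\overline B(q,r))\ge\lambda$, which proves the claim. ∎

### 4.2 The Global Inverse Estimate

**Theorem 1 (Global Inverse Estimate).** *There is an absolute constant $C$ such that, for all $\mu,\nu\in\mathcal M^1$,*
$$\mathrm{POT}_1(\mu,\nu)\le C\,\Omega_\mu\big(\|S(\mu)-S(\nu)\|_2\big).$$

*Proof.* Fix $\lambda>0$. Write $\varepsilon=\|S(\mu)-S(\nu)\|_2$ and $T=T_\mu(\lambda)$.

**Step 1: pass to nonnegative tests.** Every $f\in\mathcal L$ equals $2u-h$, where $u=(f+h)/2\in\mathcal L$ is nonnegative. By (5), $|\int h\,d(\mu-\nu)|\le C\varepsilon$. By Lemma 1 it therefore suffices to show that
$$
\int u\,d(\mu-\nu)\le C(T+\varepsilon^2/\lambda)\qquad\text{whenever }0\le u\in\mathcal L.\tag{7}
$$
Extend $u$ by zero to a 1-Lipschitz function on $\mathbb R^2$.

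**Step 2: expand into nonnegative bumps.** Let $\varphi$ be a smooth probability density supported in $B(0,1)$, and let $\varphi_\ell=\ell^{-2}\varphi(\cdot/\ell)$. For $\ell\in2^{\mathbb Z}$ set
$$u_\ell=(u-9\ell)_+*\varphi_\ell,\qquad d_\ell=u_\ell-u_{2\ell}.$$
The Lipschitz property gives $(u-10\ell)_+\le u_\ell\le(u-8\ell)_+$. It follows that $0\le d_\ell\le12\ell$, that $\sum_\ell d_\ell=u$ pointwise, and that $d_\ell=0$ wherever $u\le8\ell$. Placing one derivative on $(u-9\ell)_+$ and the others on $\varphi_\ell$ gives $|\nabla^md_\ell|\le C\ell^{1-m}$ for $1\le m\le3$.

Fix $0\le\chi\in C_c^\infty(B(0,1))$ whose integer translates sum to $1$. For $z\in\ell\mathbb Z^2$ put $u_{\ell,z}=\chi((\cdot-z)/\ell)\,d_\ell$. Then
$$
u=\sum_{\ell,z}u_{\ell,z},\qquad u_{\ell,z}\ge0,\qquad|\nabla^mu_{\ell,z}|\le C\ell^{1-m}\quad(0\le m\le3).
$$
If $u_{\ell,z}(p)>0$, then $p\in X$ and $h(p)\ge u(p)>8\ell$. In that case $\operatorname{Pers}(p)>5\ell$, $|z|\ge h(z)>7\ell$, and $u_{\ell,z}\in C_c^\infty(X)$.

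**Step 3: select and count.** Let $\mathcal G$ be the set of pairs $(\ell,z)$ for which some $p$ satisfies $u_{\ell,z}(p)>0$ and $\rho(p)<\ell$. Put $\bar u=\sum_{\mathcal G}u_{\ell,z}$. A discarded bump that is positive at $p$ has $\ell\le\rho(p)$, so
$$
0\le u(p)-\bar u(p)\le\sum_{\ell\le\rho(p)}12\ell\le24\rho(p).\tag{8}
$$

For $(\ell,z)\in\mathcal G$, apply Lemma 3(c) at a corresponding point $p$. The disc $B(p,3\ell)$ lies in $B(z,4\ell)$, and on it $\rho<4\ell$ and $\langle\cdot\rangle\ge\frac37\langle z\rangle$. Therefore
$$
\lambda\langle z\rangle^5\le C\int_{B(z,4\ell)}\rho^2\,\mathbf 1_{\{\rho<4\ell\}}\,d\mu .
$$
For fixed $\ell$, the discs $B(z,4\ell)$ have bounded overlap. Dividing by $\ell$ and summing gives
$$
\sum_{\mathcal G}\frac{\langle z\rangle^5}{\ell}\le\frac C\lambda\int\sum_{\ell>\rho/4}\frac{\rho^2}{\ell}\,d\mu\le\frac{CT}{\lambda}.\tag{9}
$$
Every term on the left is at least $1$. Hence $\mathcal G$ is finite and $\bar u\in C_c^\infty(X)$.

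**Step 4: conclude.** Lemma A.1 and (9) give $\|\bar u^\sharp\|_{H^{5/2}}\le C\sqrt{T/\lambda}$. Since $u\ge\bar u$ and $\nu\ge0$, Lemma 2(a) and (8) yield
$$
\int u\,d(\mu-\nu)\le\int(u-\bar u)\,d\mu+\int\bar u\,d(\mu-\nu)\le24T+C\varepsilon\sqrt{T/\lambda}.
$$
This implies (7). ∎

**Corollary 1 (Embedding of the Whole Space).** *Let $\mu_n,\mu\in\mathcal M^1$ and $1\le q\le\infty$. The following are equivalent:*

1. *$\mathrm{POT}_1(\mu_n,\mu)\to0$;*
2. *$S(\mu_n)\to S(\mu)$ in $L^q(\mathbb S^2)$;*
3. *every spherical harmonic coefficient of $S(\mu_n)$ converges to that of $S(\mu)$.*

*In particular, $S:\mathcal M^1\to L^q(\mathbb S^2)$ is a homeomorphism onto its image.*

*Proof.* The first condition implies the second by (4), and the second implies the third. Assume the third. By (5), $\operatorname{Pers}(\mu_n)\to\operatorname{Pers}(\mu)$. By (4) the spheres are then uniformly bounded, so they converge weakly in $L^2$. Lemma 2(a) gives $\int f\,d\mu_n\to\int f\,d\mu$ for all $f\in C_c^\infty(X)$. The masses are uniformly bounded on each compact set, so $\mu_n\to\mu$ vaguely. The criterion of [12] finishes the proof. ∎

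## 5 Optimality at Every Bounded Target

The inverse modulus of $S$ at $\mu$ is
$$
\omega_\mu(\varepsilon)=\sup\{\mathrm{POT}_1(\mu,\nu):\ \nu\in\mathcal M^1,\ \|S(\mu)-S(\nu)\|_2\le\varepsilon\}.
$$
To bound it from below, we move mass perpendicularly to $\Delta$ by a distance comparable to $\rho$. Such moves leave the diagonal term of $S$ unchanged. Convex separation then decides how much mass should go in each of the two directions.

### 5.1 Perturbations with a Small Sphere

**Proposition 1.** *Let $R\ge1$, and let $\mu\in\mathcal M^1$ be concentrated on $B(0,R)$. Let $\lambda>0$, $N\ge2$ and $T=T_\mu(\lambda)$. There is $\nu\in\mathcal M^1$ with*
$$
D(\mu,\nu)\ge cT,\qquad\|S(\mu)-S(\nu)\|_2\le C_R\big(\sqrt{\lambda T\log N}+TN^{-1/2}\big).
$$

*Proof.* We may assume $\mu\ne0$, so that $T>0$.

**Step 1: choose separated discs.** Take a compact $Z\subset X\cap B(0,R)$ with $\int_Z\rho\,d\mu\ge T/2$. By compactness and Vitali's covering lemma, $Z$ is covered by finitely many discs $B_i=B(p_i,r_i)$, with $p_i\in Z$ and $r_i=\rho(p_i)/100$, such that the discs $B(p_i,r_i/3)$ are disjoint.

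Put $B_i^*=B(p_i,12r_i)$. If $B_i^*$ meets $B_k^*$, then $100|r_i-r_k|\le12(r_i+r_k)$, so $r_i\asymp r_k$. Comparing areas shows that each $B_i^*$ meets at most $C$ others. The indices thus split into at most $C+1$ classes, within each of which the $B_i^*$ are disjoint.

Keep the class maximizing $\sum_i\int_{B_i}\rho\,d\mu$, and write $m_i=\mu(B_i)$. Since $99r_i\le\rho\le101r_i$ on $B_i$, this choice and Lemma 3(a) give
$$
cT\le\sum_im_ir_i\le T,\qquad m_ir_i^2\le C_R\lambda.\tag{10}
$$

**Step 2: build a convex family.** Let $a:\bigcup_iB_i\to[0,1]$ be Borel. Obtain $\nu_a\in\mathcal M^1$ from $\mu$ by moving the fraction $a(p)$ of the mass at $p\in B_i$ to $p+3r_i\mathbf n$, and the remainder to $p-3r_i\mathbf n$. Mass outside the discs stays in place.

The function $f=\sum_i(2r_i-|\cdot-p_i|)_+$ belongs to $\mathcal L$. It is at least $r_i$ on $B_i$ and vanishes at all destinations of the moved mass. Hence, for every $a$,
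$$D(\mu,\nu_a)\ge\sum_im_ir_i\ge cT.$$

**Step 3: separate.** The functions $S(\nu_a)-S(\mu)$ form a convex subset of $L^2(\mathbb S^2)$. It suffices to bound its distance $\delta$ from the origin, and we may assume $\delta>0$. Normalizing the nearest point of its closure gives $g$ with $\|g\|_2=1$ and
$$\int g\,\big(S(\nu_a)-S(\mu)\big)\ge\delta\qquad\text{for all }a.$$
Let $F$ be given by Lemma 2(b). Our moves preserve $\pi_\Delta$ and stay in $B(0,2R)$. Choose $a$ so that each point moves to the destination where $F$ is smaller. Then (6) gives
$$
\delta\le\sum_i\int_{B_i}\Big(\min_\pm F(p\pm3r_i\mathbf n)-F(p)\Big)\,d\mu(p).\tag{11}
$$

**Step 4: localize at zeros of the normal derivative.** Write $F=F_0+F_1$, where $\widehat{F_0}=\widehat F\,\mathbf 1_{\{|\xi|\le N\}}$. By Cauchy–Schwarz,
$$
\|\nabla F_1\|_\infty\le C\Big(\int_{|\xi|>N}|\xi|^{-3}d\xi\Big)^{1/2}\|F\|_{H^{5/2}}\le C_RN^{-1/2}.
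$$
Replacing $F$ by $F_0$ in (11) therefore costs at most $C_RTN^{-1/2}$.

Put $G=\partial_{\mathbf n}F_0$, so that $\|G\|_{H^{3/2}}\le C_R$. If $G$ has no zero in $B(p_i,4r_i)$, then $F_0$ is monotone along each segment $[p-3r_i\mathbf n,p+3r_i\mathbf n]$ with $p\in B_i$. The $i$-th integrand is then nonpositive.

Let $J$ be the set of the other indices. For $i\in J$, choose a zero $q_i\in B(p_i,4r_i)$ of $G$, and put $U_i=B(q_i,8r_i)$ and $M_i=\sup_{U_i}|G|$. Then $B(p_i,4r_i)\subset U_i\subset B_i^*$. So the $U_i$ are disjoint, and the $i$-th integrand is at most $3r_iM_i$. By (10) and Lemma A.2,
$$
\sum_{i\in J}m_ir_iM_i\le\Big(\sum_im_i^2r_i^3\Big)^{1/2}\Big(\sum_{i\in J}\frac{M_i^2}{r_i}\Big)^{1/2}\le C_R\sqrt{\lambda T\log N}.
$$
This is the required bound on $\delta$. ∎

### 5.2 The Modulus at a Given Target

**Theorem 2 (Two-Sided Estimate).** *Let $R\ge1$, and let $\mu\in\mathcal M^1$ be concentrated on $B(0,R)$. For every $\varepsilon>0$,*
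$$
\frac{c_R\,\Omega_\mu(\varepsilon)}{\sqrt{\log\big(2\Omega_\mu(\varepsilon)/\varepsilon\big)}}\ \le\ \omega_\mu(\varepsilon)\ \le\ C\,\Omega_\mu(\varepsilon),
$$
*where $c_R>0$ depends only on $R$.*

*Proof.* The upper bound is Theorem 1, since $\Omega_\mu$ is nondecreasing.

Add to $\mu$ an atom of total persistence $\varepsilon/\sqrt{8\pi}$. By (4), and by Lemma 1 with the test function $h$, this shows $\omega_\mu(\varepsilon)\ge\varepsilon/\sqrt{8\pi}$. The lower bound follows when $W:=\Omega_\mu(\varepsilon)-\varepsilon\le\varepsilon$.

Suppose $W>\varepsilon$. Take $\lambda=2\varepsilon^2/W$ and $N=(2\Omega_\mu(\varepsilon)/\varepsilon)^2$. By (2), $T=T_\mu(\lambda)\ge W/2$. Hence $\sqrt{\lambda T}\le2T\varepsilon/W$, and also $N^{-1/2}\le\varepsilon/W$. The measure $\nu$ of Proposition 1 therefore satisfies
$$
\|S(\mu)-S(\nu)\|_2\le K\varepsilon,\qquad K=C_R\frac TW\sqrt{\log N},
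$$
where we enlarge $C_R$ so that $K\ge1$. The convex combination $\nu'=(1-K^{-1})\mu+K^{-1}\nu$ has $\|S(\mu)-S(\nu')\|_2\le\varepsilon$ and
$$D(\mu,\nu')\ge cT/K=c_RW/\sqrt{\log N}.$$
Since $W\ge\Omega_\mu(\varepsilon)/2$, Lemma 1 concludes the proof. ∎

**Corollary 2 (Exact Exponent).** *Let $0\ne\mu\in\mathcal M^1$ have bounded support, and let $\tau=\liminf_{\lambda\to0}\log T_\mu(\lambda)/\log\lambda$. Then $0\le\tau\le1/2$ and*
$$
\sup\{\theta\ge0:\ \omega_\mu(\varepsilon)=O(\varepsilon^\theta)\text{ as }\varepsilon\to0\}=\frac{2\tau}{1+\tau}.
$$

*Proof.* The number $\tau$ is the supremum of those $b\ge0$ for which $T_\mu(\lambda)=O(\lambda^b)$. It is at most $1/2$ because $\rho_\lambda\ge\sqrt\lambda\,\rho_1$ for $\lambda\le1$. Since $\varepsilon\le\Omega_\mu(\varepsilon)\le\varepsilon+\operatorname{Pers}(\mu)$, Theorem 2 allows us to replace $\omega_\mu$ by $\Omega_\mu$, and only $\theta\le1$ can occur.

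If $T_\mu(\lambda)=O(\lambda^b)$, the choice $\lambda=\varepsilon^{2/(1+b)}$ gives $\Omega_\mu(\varepsilon)=O(\varepsilon^{2b/(1+b)})$.

Conversely, if $\Omega_\mu(\varepsilon)\le K\varepsilon^\theta$, then some $\lambda$ satisfies $T_\mu(\lambda)+\varepsilon^2/\lambda\le K\varepsilon^\theta$. This $\lambda$ is at least $\varepsilon^{2-\theta}/K$, so $T_\mu(\varepsilon^{2-\theta}/K)\le K\varepsilon^\theta$. If this holds for all small $\varepsilon$, then $\tau\ge\theta/(2-\theta)$. ∎

**Example 1 (Regular Measures).** Let $\mu\neq0$ have compact support in $X$. Suppose $\mu(B(p,r))$ is comparable to $r^s$, uniformly for $p\in\operatorname{supp}\mu$ and small $r$. Then $\tau=1/(2+s)$, and the exponent is $2/(3+s)$. It is $2/5$ for area measure on a disc, $1/2$ for length on a smooth arc, and $2/3$ for a nonempty finite diagram. The last value matches the exponent found by Davidson and Dym [11] for ReLU sums on multisets of bounded size.

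**Example 2 (Infinite Diagrams).** Let $\mu=\sum_i\delta_{p_i}$ be concentrated on $B(0,R)$, with $\sum_i\operatorname{Pers}(p_i)^\alpha\le M$ for some $0<\alpha<1$. Then
$$\rho_\lambda(p_i)\le\min\{\operatorname{Pers}(p_i),\sqrt\lambda\,\langle p_i\rangle^{5/2}\},\tag{12}$$
so $T_\mu(\lambda)\le C_RM\lambda^{(1-\alpha)/2}$. Theorem 1 gives
$$
\omega_\mu(\varepsilon)\le C_R\big(M^{2/(3-\alpha)}\varepsilon^{2(1-\alpha)/(3-\alpha)}+\varepsilon\big).
$$
No larger exponent holds for all bounded diagrams with $\sum_i\operatorname{Pers}(p_i)^\alpha<\infty$. Indeed, for $0<\beta<\alpha$, place points with $\operatorname{Pers}(p_i)=i^{-1/\beta}$ so that the discs $B(p_i,\operatorname{Pers}(p_i))$ are disjoint. They fit in a bounded set because the radii are summable. Then (12) is an equality and $\tau=(1-\beta)/2$. Apply Corollary 2 and let $\beta\uparrow\alpha$.

## 6 Sharp Rates on Moment Classes

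Fix $0\le\alpha<1<\gamma$. In this section constants may depend on $\alpha$ and $\gamma$. Set
$$
w(p)=\operatorname{Pers}(p)^\alpha\langle p\rangle^{\gamma-\alpha},\qquad\mathcal K=\Big\{\mu\in\mathcal M^1:\int w\,d\mu\le1\Big\},
$$
$$
\theta=\min\Big\{\frac25,\ \frac{1-\alpha}{2-\alpha},\ \frac{\gamma-1}{\gamma+1}\Big\}.
$$
Let $j\in\{0,1,2\}$ be one less than the number of entries attaining this minimum.

### 6.1 Two Preliminary Computations

The three exponents arise from the following integral.

**Lemma 4 (Three Regimes).** *Let $Y_t=\{p\in X:tw(p)\le\operatorname{Pers}(p)\}$, a compact subset of $X$. As $t\to0$,*
$$
E(t):=\int_{Y_t}\frac{\langle p\rangle^5}{(tw(p))^3}\,dp\ \asymp\ t^{2-2/\theta}\log^j(1/t).
$$

*Proof.* Partition $X$ into the blocks
$$
2^a\le\langle p\rangle<2^{a+1},\qquad2^{-b-1}<\operatorname{Pers}(p)/\langle p\rangle\le2^{-b},
$$
indexed by integers $a,b\ge0$. Polar coordinates show that a block has area $\asymp2^{2a-b}$. On it, $w\asymp2^{\gamma a-\alpha b}$ and $\operatorname{Pers}\asymp2^{a-b}$. Up to constants, $E(t)$ is thus bounded above and below by sums of $t^{-3}2^{(7-3\gamma)a+(3\alpha-1)b}$ over the lattice points of triangles
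$$
a,b\ge0,\qquad(\gamma-1)a+(1-\alpha)b\le\log_2(1/t)\pm C .
$$
At the three vertices the summand has orders $t^{-3}$, $t^{-2/(1-\alpha)}$ and $t^{-4/(\gamma-1)}$. The largest of these is $t^{2-2/\theta}$, and it is attained on a face of dimension $j$. There are $\asymp\log^j(1/t)$ lattice points of the triangle within a suitable fixed distance of that face, and the summand decays geometrically away from it. ∎

Next we construct bumps showing that the weight $\langle p\rangle^5$ is the right one. Let
$$\mathcal R\Psi(\xi,b)=\int_{\{\xi\cdot p=b\}}\Psi,\qquad\xi\in\mathbb S^1,\ b\in\mathbb R,$$
be the Radon transform. Parametrize the sphere minus its poles by $v=(-b,\xi)/\sqrt{1+b^2}$, so that $dv=(1+b^2)^{-3/2}db\,d\xi$.

For $\Psi\in C_c^\infty(X)$, the density $\partial_{\mathbf n}^2\Psi$ has zero pushforward under $\pi_\Delta$. Two integrations by parts then give
$$
S(\partial_{\mathbf n}^2\Psi\,dp)(v)=\frac{(\xi\cdot\mathbf n)^2}{\sqrt{1+b^2}}\,\mathcal R\Psi(\xi,b).\tag{13}
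$$

**Lemma 5 (Oscillating Bumps).** *For $q\in X$ and $0<r\le\operatorname{Pers}(q)$, there is $\psi\in C_c^\infty(B(q,r))$ with*
$$
|\psi|\le Cr^{-2},\qquad|\nabla\psi|\le Cr^{-3},\qquad\int\psi^2\ge cr^{-2},\qquad\|S(\psi\,dp)\|_2^2\le Cr^3\langle q\rangle^{-5}.
$$

*Proof.* Fix a nonzero real $\varphi\in C_c^\infty(B(0,1))$. Put $\Phi=\varphi((\cdot-q)/r)$, $\kappa=r/|q|\le1/\sqrt2$ and $\mathcal E=p\cdot\nabla$. Define
$$\Psi=\kappa^3(\mathcal E^3-\mathcal E)\Phi,\qquad\psi=\partial_{\mathbf n}^2\Psi.$$
With $V=(q/|q|+\kappa z)\cdot\nabla_z$, we have
$$r^2\psi(q+rz)=\partial_{\mathbf n}^2(V^3-\kappa^2V)\varphi(z).$$
The right side depends continuously, in $C^1$, on the parameter $(q/|q|,\kappa)$ in the compact set $\mathbb S^1\times[0,1/\sqrt2]$.

It never vanishes identically. Otherwise compact support would force $V^3\varphi=\kappa^2V\varphi$, a linear differential equation along the trajectories of $V$. Every trajectory meeting the unit disc eventually leaves it, so uniqueness would give $\varphi=0$. Compactness now proves the first three bounds.

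Differentiating the dilation rule for $\mathcal R$ gives $\mathcal R\mathcal E=(b\partial_b-1)\mathcal R$. Hence $\mathcal R\Psi=\kappa^3b^3\partial_b^3\mathcal R\Phi$. This is bounded in modulus by $Cr|b|^3/|q|^3$. It vanishes unless $|b-\xi\cdot q|\le r$, in which case $|b|\le2|q|$. Since $b^6(1+b^2)^{-5/2}$ increases with $|b|$, (13) yields
$$
\|S(\psi\,dp)\|_2^2\le\frac{Cr^2}{|q|^6}\iint_{|b-\xi\cdot q|\le r}\frac{b^6\,db\,d\xi}{(1+b^2)^{5/2}}\le\frac{Cr^3}{\langle q\rangle^5}.\qquad∎
$$

### 6.2 The Modulus on a Class

**Theorem 3 (Sharp Rates).** *For all sufficiently small $\varepsilon>0$,*
$$
\sup_{\mu\in\mathcal K}\omega_\mu(\varepsilon)\ \asymp\ \big(\varepsilon\log^{j/2}(1/\varepsilon)\big)^\theta .
$$
*The lower bound is realized by pairs in which both measures belong to $\mathcal K$.*

*Proof.* Let $t$ denote the right side. Then $\varepsilon\le t$, and Lemma 4 gives $\varepsilon^2E(t)\asymp t^2$.

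**Step 1: the upper bound.** Let $\mu\in\mathcal K$ and $\lambda>0$. By (3), there is a constant $K$ such that $w(q)\le Kw(p)$ whenever $|q-p|\le\operatorname{Pers}(p)$. The set $\{\rho\le2Ktw\}$ contributes at most $2Kt$ to $T_\mu(\lambda)$.

Let $p$ lie outside this set, and let $q\in B(p,\rho(p)/2)$. Then $\rho(p)/2<\rho(q)<3\rho(p)/2$. In particular $p\in B(q,\rho(q))$ and $\rho(q)>tw(q)$. Therefore
$$
\rho(p)\le C\int_{\{\rho>tw\}}\mathbf 1_{B(q,\rho(q))}(p)\,\frac{dq}{\rho(q)}.
$$
Integrate against $\mu$, and use Lemma 3(a) and the inclusion $\{\rho>tw\}\subset Y_t$. This gives
$$
T_\mu(\lambda)\le2Kt+C\lambda\int_{\{\rho>tw\}}\frac{\langle q\rangle^5}{\rho(q)^3}\,dq\le2Kt+C\lambda E(t).
$$
Taking $\lambda=\varepsilon^2/t$ gives $\Omega_\mu(\varepsilon)\le Ct$, and Theorem 1 applies.

**Step 2: the lower bound.** Vitali's lemma gives finitely many disjoint discs $B(p_i,r_i)$, with $p_i\in Y_t$ and $r_i=tw(p_i)/3$, whose triples cover $Y_t$. By (3),
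$$E':=\sum_i\frac{\langle p_i\rangle^5}{r_i}\ge cE(t).$$
Take $\psi_i$ from Lemma 5 for $B(p_i,r_i)$. Let $m_i=t\langle p_i\rangle^5/(r_i^2E')$, so that $\sum_im_ir_i=t$. For independent uniform signs $s_i$, put $\sigma=\sum_is_im_i\psi_i\,dp$. Then
$$
\mathbb E\|S(\sigma)\|_2^2\le C\sum_im_i^2r_i^3\langle p_i\rangle^{-5}=Ct^2/E'\le C\varepsilon^2 .
$$
Fix signs for which $\|S(\sigma)\|_2\le C\varepsilon$. We also have $\int w\,d|\sigma|\le C\sum_im_ir_i/t=C$. Finally, $f=c\sum_is_ir_i^3\psi_i$ belongs to $\mathcal L$, and $\int f\,d\sigma\ge c\sum_im_ir_i=ct$. A small fixed multiple of the positive and negative parts of $\sigma$ is the required pair. ∎

**Remark 1 (The Exponent 2/5).** For $\alpha<1/3$ and $\gamma>7/3$, Theorem 3 gives the exponent $2/5$ of [17] in the weaker $L^2$ norm, with a hypothesis on only one of the two measures.

On a compact set with nonempty interior, $2/5$ is optimal even in the uniform norm. This follows from an oscillatory example of the kind used in [21]. Take a nonzero real smooth $\chi$ supported in that set, and let $\psi_N=N^{-2}\partial_{\mathbf n}^2(\chi\cos(N|p|^2))$. Along every line the phase has second derivative $2N$. So van der Corput's lemma and (13) give $\|S(\psi_N\,dp)\|_\infty=O(N^{-5/2})$.

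On the other hand, $\psi_N=O(1)$, $\nabla\psi_N=O(N)$, and $\int\psi_N^2\to8\int(p\cdot\mathbf n)^4\chi^2>0$. Testing against $\psi_N/N$ shows that the positive and negative parts of $\psi_N\,dp$ are at $\mathrm{POT}_1$ distance at least $c_\chi/N$.

## 7 Discussion

The Hilbert distance between persistence spheres induces the partial transport topology on all of $\mathcal M^1$. At a bounded target, the single function $T_\mu$ determines the conditioning of the inverse up to a square-root logarithm. In particular, any positive measure that fits $S(\mu)$ with $L^2$ error $\varepsilon$ recovers $\mu$ to within $C\,\Omega_\mu(\varepsilon)$, without further constraints on the fit.

Three questions remain open.

- We have not determined whether the logarithm in Theorem 2 can be reduced.
- For unbounded supports, we prove sharpness over the classes of Section 6, but not at each individual target.
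- The competitors in our lower bounds are measures. Requiring them to be diagrams defines a possibly smaller modulus.

## Appendix A: Sobolev Estimates

**Lemma A.1 (Sums of Bumps).** *Let $\mathcal G$ be a finite set of pairs $(\ell,z)$ with $\ell\in2^{\mathbb Z}$, $z\in\ell\mathbb Z^2$ and $|z|\ge2\ell$. Let $f_{\ell,z}\in C_c^\infty(B(z,\ell))$ satisfy $|\nabla^mf_{\ell,z}|\le\ell^{1-m}$ for $0\le m\le3$. Then*
$$
\Big\|\sum_{\mathcal G}f_{\ell,z}^\sharp\Big\|_{H^{5/2}(\mathbb S^2)}^2\le C\sum_{\mathcal G}\frac{\langle z\rangle^5}{\ell}.
$$

*Proof.* Fix $(\ell,z)$. Put $R=\langle z\rangle$ and $N=R^2/\ell\ge R$. On $B(z,\ell)$ we have $\langle p\rangle\asymp R$. The maps $p\mapsto\pm(1,p)/\langle p\rangle$ have area element $\langle p\rangle^{-3}dp$. So the support of $f_{\ell,z}^\sharp$ has area at most $C\ell^2R^{-3}$, and $|\zeta_0|\asymp1/R$ on it.

On that support, for $1\le m\le3$, the derivatives of order $m$ of $\zeta\mapsto(\zeta_1,\zeta_2)/(\ell\zeta_0)$ are $O(R^{m+1}/\ell)=O(N^m)$. Those of $|\zeta_0|$ are $O(N^m/R)$. The chain and product rules give $|\nabla^mf_{\ell,z}^\sharp|\le C(\ell/R)N^m$. Hence
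$$
\|f_{\ell,z}^\sharp\|_{H^m}^2\le C\ell^4R^{-5}N^{2m}=C\,\frac{R^5}{\ell}\,N^{2m-5}\qquad(m=2,3).
$$

Let $F_k$ be the sum of the $f_{\ell,z}^\sharp$ with $2^k\le\langle z\rangle^2/\ell<2^{k+1}$. Let $a_k^2$ be the sum of $\langle z\rangle^5/\ell$ over the same pairs. A disc of this group containing $p$ has $\ell\asymp2^{-k}\langle p\rangle^2$, so the discs of one group have bounded overlap. Thus $\|F_k\|_{H^m}\le Ca_k2^{k(m-5/2)}$ for $m=2,3$. For $i\le k$ it follows that
$$
|\langle F_i,F_k\rangle_{H^{5/2}}|\le\|F_i\|_{H^3}\|F_k\|_{H^2}\le Ca_ia_k2^{-(k-i)/2}.
$$
Summing over $i$ and $k$ gives the bound $C\sum_ka_k^2$. ∎

**Lemma A.2 (Growth near Zeros).** *Let $G\in L^2(\mathbb R^2)$ be real, with Fourier support in $\{|\xi|\le N\}$, where $N\ge2$. Let $U_i=B(q_i,s_i)$ be finitely many disjoint discs with $G(q_i)=0$. Then*
$$
\sum_i\frac1{s_i}\sup_{U_i}G^2\le C\log N\,\|G\|_{H^{3/2}(\mathbb R^2)}^2.
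$$

*Proof.* The function $G$ is smooth and tends to zero at infinity, because $\widehat G$ is integrable and compactly supported.

**Step 1: reduce to slopes.** Let $b_i$ be the mean of $\nabla G$ on $U_i$, and put
$$\eta_i=s_i^{-1}\sup_{p\in U_i}|G(p)-b_i\cdot(p-q_i)|.$$
On the unit disc, Morrey's inequality bounds the oscillation of a function by the $L^4$ norm of its gradient. The fractional Sobolev–Poincaré inequality bounds the $L^4$ norm of a mean-zero function by its $H^{1/2}$ Gagliardo seminorm (see [13]). Rescaling and using $G(q_i)=0$, we obtain
$$
\sum_is_i\eta_i^2\le C\sum_i\iint_{U_i\times U_i}\frac{|\nabla G(p)-\nabla G(q)|^2}{|p-q|^3}\,dp\,dq\le C\|G\|_{H^{3/2}}^2 .
$$
Since $s_i^{-1}\sup_{U_i}G^2\le2s_i(|b_i|^2+\eta_i^2)$, it remains to bound $\sum s_i|b_i|^2$ over the indices with $|b_i|>12\eta_i$.

Split these indices into four classes according to which of $\pm b_{i,1},\pm b_{i,2}$ is largest. By symmetry it suffices to treat the class where $\beta_i:=b_{i,1}\ge|b_{i,2}|$. There $\beta_i\ge|b_i|/\sqrt2>8\eta_i$.

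**Step 2: use sign changes on horizontal lines.** Fix $y\in\mathbb R$, and let $I(y)$ consist of the indices of this class with $|y-q_{i,2}|<s_i/4$. For $i\in I(y)$, the segment with endpoints $(q_{i,1}\pm s_i/2,y)$ lies in $U_i$, and
$$
\pm G(q_{i,1}\pm s_i/2,y)\ge s_i\beta_i\Big(\frac12-\frac14-\frac18\Big)=\frac{s_i\beta_i}8 .
$$
Hence $\partial_1G(x_i,y)\ge\beta_i/4$ at some interior point $(x_i,y)$ of the segment.

These segments are disjoint. The function $G(\cdot,y)$ is positive at the right end of each segment and negative at the left end of the next. After the last segment it tends to zero. So the gap following each segment contains a point $x_i'$ with $\partial_1G(x_i',y)<0$. The intervals $[x_i,x_i']$ are disjoint, and
$$
\sum_{i\in I(y)}\beta_i^2\le16\sum_{i\in I(y)}|\partial_1G(x_i,y)-\partial_1G(x_i',y)|^2.\tag{14}
$$

**Step 3: sum over frequencies.** For real $a,b$ one has $(a-b)^2\le2\big|a|a|-b|b|\big|$. Thus every real $C^1$ function $f$ satisfies
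$$\sum_i|f(x_i)-f(x_i')|^2\le4\int_{\mathbb R}|ff'|.$$
Write $G=\sum_{k=0}^KG_k$ with $K=\lceil\log_2N\rceil$. Here $\widehat{G_0}$ is the restriction of $\widehat G$ to $|\xi|\le1$, and $\widehat{G_k}$ is its restriction to $2^{k-1}<|\xi|\le2^k$. By (14) and Cauchy–Schwarz in $k$,
$$
\sum_{i\in I(y)}\beta_i^2\le64(K+1)\sum_{k=0}^K\int_{\mathbb R}|\partial_1G_k\,\partial_1^2G_k|(x,y)\,dx.
$$
Each index belongs to $I(y)$ for a set of $y$ of length $s_i/2$. Integrating in $y$, and using Cauchy–Schwarz and Plancherel's theorem, we get
$$
\sum_is_i\beta_i^2\le C(K+1)\sum_k2^{3k}\|G_k\|_{L^2}^2\le C\log N\,\|G\|_{H^{3/2}}^2.\qquad∎
$$
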